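\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{protocol}{Protocol}
\newtheorem*{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\mathrm{Id}}

\title{The Exact Price of Game Redesign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer changes the losses of a repeated finite game so that no-regret players adopt a target strategy profile. Sublinear cost is known to suffice when the target is pure and only realized changes are charged. We determine the optimal long-run cost per round for every pure or mixed target, every bounded lower semicontinuous cost, and every compact menu of games whose convex hull contains a neighborhood of a constant game. The designer sends no messages, is not told the horizon, and must succeed against all bandit learners with regret $O(T^\alpha)$, where $1/2\le\alpha<1$. The answer is the cost of the cheapest lottery over games under which no coalition can correlate its actions so that every member has negative regret against her target strategy. The lower bound is enforced by $O(\sqrt T)$-regret learners who observe only their own losses. For pure targets it also holds with a known horizon. When realized changes are charged, a mixed target can be sustained at sublinear cost exactly when the game on its support is a limit of harmonic games centered at the target. In almost every game, the only such targets are pure profiles and the equilibria of $2\times2$ subgames of matching-pennies type.
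\end{abstract}

\section{Introduction}

Take the volunteer's dilemma, and a designer who wants every player to volunteer. The players run no-regret algorithms and see only their own losses. Ma, Wu and Zhu~\cite{mwz} showed that the designer can obtain the target in $T-o(T)$ rounds at total cost $o(T)$. Their design makes the target dominant by changing cells of the game that are rarely played.

This argument needs a pure target, and it needs changes to unplayed cells to be free. Either condition can fail. The designer may want each player to volunteer half of the time. It may also have to pay for every change it proposes, a cost that \cite{mwz} mentions but does not analyze. We ask what redesign costs in general. This is also a quantitative form of the defense question raised in \cite{mwz}: how much can no-regret players force a designer to pay?

We answer the question exactly, to first order in $T$. Say that a coalition \emph{blocks} the target $x$ if, while the other players follow $x$, its members can correlate their actions so that each member $i$ has negative regret against $x_i$. Let $P(x)$ be the least expected cost, under play of $x$, of a lottery over games in whose mean no coalition blocks $x$. Under mild conditions on the cost and the available games (Assumption~\ref{as:design}), we prove that sustaining $x$ without a known horizon costs exactly $P(x)$ per round. There are two halves.
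\begin{enumerate}
\item An unblocked game need not lead the players to $x$ by itself. But a feedback term of vanishing weight does so, at sublinear extra cost (Theorem~\ref{thm:upper}).
\item No adaptive design is cheaper (Theorem~\ref{thm:lower}). A designer might hope to intervene only when a coalition forms, to punish its members in turn, or to cycle among cheap pure profiles. We construct bandit learners that defeat all such plans without communicating and without knowing the game.
\end{enumerate}
Section~\ref{sec:examples} evaluates the formula. Under realized costs it is the distance from the original game to the harmonic games centered at $x$. Under the cost of proposed changes, the $M$-player volunteer's dilemma has price $2^M-2$.

The closest earlier results are the following. Ma and Zhou~\cite{mz} prove a sublinear lower bound for one player. Zhang et al.~\cite{steer} steer learners to pure equilibria with sublinear payments, and to mixed ones when advice is allowed. They also give one game in which a mixed equilibrium cannot be reached with sublinear payments and no advice, using players who play an equilibrium of each round's modified game. Zhang, Lin, Chen and Sandholm~\cite{pay} characterize a principal's optimal value when it sends private signals and the players have no regret conditional on each signal. Our feedback term is a multi-player version of their idea of running an online learner against the player. Static redesign is studied in \cite{mt,wu}, and mixed targets for one stable learner in zero-sum games in \cite{dinh}. To our knowledge, the optimal cost without signals was not known for mixed targets or for general costs.

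The blocking condition has predecessors. Moulin and Vial~\cite{mv} studied when correlation improves a completely mixed equilibrium of a two-player game. So and Ma~\cite{so} relate a condition on uncorrelated joint deviations to dynamic stability. Anagnostides et al.~\cite{minty} use the duality between strict coarse correlated equilibria and weighted Minty inequalities, and note that harmonic games \cite{cmop,abdou,legacci} satisfy such inequalities. Our ordering of players resembles divide-and-conquer contracting~\cite{segal}. Our learners borrow polynomial weights~\cite{ab}, implicit exploration~\cite{neu} and betting~\cite{op}, and the analysis uses a multiscale variance argument from selective prediction~\cite{drucker,qv}.

\section{The Game Redesign Problem with General Costs}

There are $M$ players. Player $i$ has a finite action set $\A_i$ with $|\A_i|\ge2$, and $\A=\prod_i\A_i$. A game is a loss function $\ell:\A\to\R^M$. The designer has a menu $\G$ of games with values in $[L,U]$. It pays $C(\ell,a)\ge0$ when it offers $\ell\in\G$ and the profile $a$ is played. The original game $\ell^o$ enters only through $\G$ and $C$.

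\begin{protocol}
In each round $t=1,2,\ldots$:
\begin{enumerate}
\item The designer selects $\ell^t\in\G$, possibly at random, knowing all earlier games and profiles.
\item Without seeing $\ell^t$, the players independently draw their actions, which form the profile $a^t$.
\item Player $i$ observes only $\ell_i^t(a^t)$, and the designer pays $C(\ell^t,a^t)$.
\end{enumerate}
\end{protocol}

The target is a profile $x=(x_1,\ldots,x_M)$ with $x_i\in\Delta(\A_i)$, which we identify with the product distribution on $\A$. Functions on $\A$ are extended to distributions by taking expectations. Let $N_i^T$ be the vector of player $i$'s action counts after $T$ rounds, and let $C^T=\sum_{t\le T}C(\ell^t,a^t)$.

\begin{assumption}\label{as:design}
The menu $\G$ is compact, and $C$ is bounded and lower semicontinuous in $\ell$. There are a constant game $v$ and a number $\rho>0$ such that $\operatorname{conv}\G$ contains every game $\ell$ with $\|\ell-v\|_\infty\le\rho$.
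\end{assumption}

This covers the continuous and the discrete menus of \cite{mwz}. It allows the \emph{realized cost} $\|\ell(a)-\ell^o(a)\|_p$ and the \emph{proposed cost} $\sum_{a'}\|\ell(a')-\ell^o(a')\|_p$. It also allows nonconvex costs such as $\ind{\ell\ne\ell^o}$. In Sections~\ref{sec:design} and~\ref{sec:defense} and the appendix, we rescale so that the losses of games in $\G$ and the costs lie in $[0,1]$.

\section{Assumptions on the Players}

As in \cite{mwz}, the regret of player $i$ is
\[
R_i^T=\sum_{t\le T}\ell_i^t(a^t)-\min_{b\in\A_i}\sum_{t\le T}\ell_i^t(b,a_{-i}^t).
\]
Fix $\alpha\in[1/2,1)$. An \emph{$\alpha$-learner} is a bandit algorithm with $\E[R_i^T]=O(T^\alpha)$ against every adaptive sequence of losses. The designer knows $\alpha$. It does not know the players' algorithms, and it is not given a horizon.

\begin{definition}[Price]
A designer \emph{sustains} $x$ if $\E\|N_i^T-Tx_i\|_1=o(T)$ for every player $i$ and every profile of $\alpha$-learners. The \emph{price} of $x$ is
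\[
\inf_{\text{designers sustaining }x}\quad\sup_{\text{profiles of $\alpha$-learners}}\quad\limsup_{T\to\infty}\frac{\E[C^T]}{T}.
\]
\end{definition}

For a pure target, sustaining means that the target is played in $T-o(T)$ rounds in expectation, which is the goal in \cite{mwz}.

\section{Game Redesign at the Optimal Price}\label{sec:design}

\subsection{Unblocked Games}

For $\mu\in\Delta(\A)$, the \emph{gain} of player $i$ is minus her regret against $x_i$:
\[
g_i(\ell,\mu)=\E_{a\sim\mu}\big[\ell_i(x_i,a_{-i})-\ell_i(a)\big].
\]

\begin{definition}[Blocking]
For a nonempty coalition $J\subseteq[M]$ and $\nu\in\Delta(\prod_{i\in J}\A_i)$, put
\[
\psi_{J,\nu}(\ell)=\min_{i\in J}g_i(\ell,\nu\otimes x_{-J}),\qquad \beta(\ell)=\max_{J,\nu}\psi_{J,\nu}(\ell).
\]
The game $\ell$ is \emph{unblocked} if $\beta(\ell)=0$.
\end{definition}

The choice $\nu=x_J$ shows that $\beta\ge0$. Both $\psi_{J,\nu}$ and $\beta$ are $2$-Lipschitz in the supremum norm. Singleton coalitions show that $x$ is a Nash equilibrium of every unblocked game. Define
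\begin{equation}\label{eq:P}
P(x)=\min\Big\{\E_{\ell\sim\Lambda}[C(\ell,x)]\ :\ \Lambda\text{ a finitely supported lottery on }\G,\ \ \beta\big(\E_{\ell\sim\Lambda}[\ell]\big)=0\Big\}.
\end{equation}
To see that the minimum exists, let
\[
\mathcal K=\operatorname{conv}\{(\ell,s):\ell\in\G,\ C(\ell,x)\le s\le1\}.
\]
This set is compact, $v$ is unblocked, and $P(x)=\min\{s:(\ell,s)\in\mathcal K,\ \beta(\ell)=0\}$. If $\G$ is convex and $C$ is convex in $\ell$, a single game attains the minimum.

\begin{theorem}[Main result]\label{thm:main}
Under Assumption~\ref{as:design}, for every $\alpha\in[1/2,1)$ and every target $x$, the price of $x$ equals $P(x)$, and some designer attains it.
\end{theorem}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. We first need a dual description of unblocked games. For $h:\A\to\R$, let $(\Pi_ih)(a)=h(x_i,a_{-i})$. These operators commute, and for distinct players $j_1,\ldots,j_n$,
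\begin{equation}\label{eq:tel}
\Id-\Pi_{j_1}\cdots\Pi_{j_n}=\sum_{l=1}^n(\Id-\Pi_{j_l})\,\Pi_{j_1}\cdots\Pi_{j_{l-1}}.
\end{equation}

\begin{lemma}\label{lem:dual}
The following properties of a real-valued game $\ell$ are equivalent.
\begin{enumerate}
\item $\ell$ is unblocked.
\item There are a partition of the players into tiers $J_1,\ldots,J_m$, weights $\lambda_i>0$ and functions $h_{k,j}:\A\to\R$ such that, pointwise on $\A$ and for each $k$,
\begin{equation}\label{eq:tier}
\sum_{i\in J_k}\lambda_i(\Id-\Pi_i)\ell_i\ \ge\sum_{j\in J_1\cup\cdots\cup J_{k-1}}(\Id-\Pi_j)h_{k,j}.
\end{equation}
\item $\ell$ is a limit of games $\ell'$, each of which satisfies a weighted Minty inequality: for some positive weights, $\sum_i\lambda_i(\Id-\Pi_i)\ell'_i\ge0$ pointwise.
\end{enumerate}
\end{lemma}

We prove the lemma in the appendix.

\subsection{Algorithm: Feedback Design}

Let $\Lambda^*$ attain \eqref{eq:P}, and let $\ell^*$ be its mean. Let $m\le M$ be the number of tiers that Lemma~\ref{lem:dual} provides for $\ell^*$. Define $z_i^t\in\R^\A$ by
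\[
\ip{h}{z_i^t}=h(a^t)-h(x_i,a^t_{-i})\quad\text{for all }h\in\R^\A,
\]
and put $Z_i^t=\sum_{s\le t}z_i^s$. Note that $\|z_i^t\|_2^2\le2$. The vector $Z_i^t$ measures how far player $i$ has been from playing $x_i$ independently of the others. Like the boundary design of \cite{mwz}, the algorithm mixes two games with a decaying weight. Here one of the two responds to past play.

\begin{algo}[Feedback Design]\label{alg:design}
Let $\epsilon=(1-\alpha)/(m+1)$ and $w_t=t^{-\epsilon}$. In round $t$, form the game $q^t$ with
\[
q_i^t=\frac{Z_i^{t-1}}{\sqrt{\|Z_i^{t-1}\|_2^2+t}}.
\]
With probability $1-w_t$, draw $\ell^t$ from $\Lambda^*$. With probability $w_t$, draw $\ell^t$ from a lottery on $\G$ with mean $v+\rho q^t$. Such a lottery exists by Assumption~\ref{as:design}.
\end{algo}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:design}, against any $\alpha$-learners, Algorithm~\ref{alg:design} achieves
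\[
\sum_{a\in\A}\E\Big|\sum_{t\le T}\ind{a^t=a}-Tx(a)\Big|=O(T^{1-\epsilon}),\qquad \E[C^T]\le P(x)\,T+O(T^{1-\epsilon}).
\]
The constants depend on the instance and on the players' regret bounds.
\end{theorem}

\begin{proof}
Let $\phi_t(Z)=\sqrt{\|Z\|_2^2+t}$. Its Hessian has norm at most $t^{-1/2}$, its gradient at $Z_i^{t-1}$ is $q_i^t$, and $\phi_t-\phi_{t-1}\le t^{-1/2}$. Hence
\[
\phi_t(Z_i^t)-\phi_{t-1}(Z_i^{t-1})\le\ip{q_i^t}{z_i^t}+2t^{-1/2}.
\]
Multiply by $w_t$ and sum. Since $w_t\le1$ is decreasing, $\phi_t\ge0$ and $\phi_0(0)=0$, we get
\[
\sum_{t\le T}w_t\ip{q_i^t}{z_i^t}\ge w_T\|Z_i^T\|_2-4\sqrt T.
\]
Comparison with the fixed strategy $x_i$ gives $R_i^T\ge\sum_t\ip{\ell_i^t}{z_i^t}$. Given the past, $\ell^t$ is independent of $a^t$ and has mean $(1-w_t)\ell^*+w_t(v+\rho q^t)$. Also $\ip{v_i}{z_i^t}=0$. Therefore
\begin{equation}\label{eq:reg}
\E[R_i^T]\ge\E\sum_{t\le T}(1-w_t)\ip{\ell_i^*}{z_i^t}+\rho w_T\E\|Z_i^T\|_2-4\rho\sqrt T.
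\end{equation}
Multiply \eqref{eq:reg} by $\lambda_i$ and sum over $i\in J_k$. By \eqref{eq:tier}, the first terms on the right add up to at least $\sum_j\E\ip{h_{k,j}}{\sum_t(1-w_t)z_j^t}$, where $j$ ranges over the earlier tiers. Summation by parts gives
\[
\E\Big\|\sum_{t\le T}(1-w_t)z_j^t\Big\|_2\le2\max_{t\le T}\E\|Z_j^t\|_2.
\]
So for $i\in J_k$,
\[
T^{-\epsilon}\,\E\|Z_i^T\|_2=O\Big(T^\alpha+\sum_{j\in J_1\cup\cdots\cup J_{k-1}}\max_{t\le T}\E\|Z_j^t\|_2\Big).
\]
Induction on $k$ yields $\E\|Z_i^T\|_2=O(T^{\alpha+k\epsilon})$, which is $O(T^{1-\epsilon})$.

For any $h:\A\to\R$, identity \eqref{eq:tel} gives
\[
\sum_{t\le T}h(a^t)-Th(x)=\sum_{j=1}^M\ip{\Pi_1\cdots\Pi_{j-1}h}{Z_j^T}.
\]
Indicator functions $h$ give the first claim. For the second, take $h(a)=\E_{\ell\sim\Lambda^*}[C(\ell,a)]$. Then $h(x)=P(x)$, the expected cost of round $t$ is at most $\E[h(a^t)]+w_t$, and $\sum_{t\le T}w_t=O(T^{1-\epsilon})$.
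\end{proof}

\begin{remark}
For a pure target $a^\dagger$, the full menu and the realized cost, we may take $\ell^*$ to be the constant game $\ell^o(a^\dagger)$. Then $P=0$ and $m=1$, and we recover the boundary rate $T^{(1+\alpha)/2}$ of \cite{mwz}.
\end{remark}

\section{Defense Algorithms}\label{sec:defense}

We now construct learners that force the designer to pay $P(x)$. Fix an accuracy $\sigma$ such that $1/\sigma$ is an integer at least $20$. The letter $K$ denotes constants that depend only on $M$ and the $|\A_i|$, and that may change from line to line. Constants in $O_\sigma(\cdot)$ may also depend on $\sigma$. All $o(\cdot)$ terms are for fixed $\sigma$.

\subsection{Algorithm: Anchored Learner}

The first component stops the designer from producing the frequencies $x$ by cycling among other profiles. It is a no-regret algorithm whose strategy $p^t$ stays close to a slowly moving \emph{anchor} $y^t$.

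The algorithm has $k$ actions and faces adaptively chosen loss vectors $f^t\in[0,1]^k$. In each round it \emph{probes} with probability $\sigma$: it draws $b\sim p^t$ and observes $f_b^t$. Given the past, the probe is independent of $f^t$.

\begin{algo}[Anchored Learner]\label{alg:anchor}
Let $h_t=2\sigma^{-2}+\sqrt t$. Each action $b$ has a balance $D_b$ and a mark $B_b$, both initially $h_1$. At all times write $u_b=D_b/B_b-1$. In round $t$, set
\[
y_b^t\propto B_b^{-2},\qquad p_b^t\propto(1-4u_b)B_b^{-2},\qquad \hat f_b^t=\frac{f_b^t\,\ind{b\text{ is probed}}}{\sigma p_b^t+t^{-1/2}}.
\]
Then perform the following steps for all $b$.
\begin{enumerate}
\item Add $\hat f_b^t-\ip{p^t}{\hat f^t}$ to $D_b$.
\item If $D_b<h_{t+1}$, raise $D_b$ to $h_{t+1}$.
\item If $|u_b|\ge\sigma$, set $B_b=D_b$.
\end{enumerate}
\end{algo}

The strategy leans toward actions that have done well recently. The learner therefore profits whenever the anchor is made to move, and the profit makes the next move harder.

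\begin{lemma}\label{lem:anchor}
For $T\ge2$, Algorithm~\ref{alg:anchor} satisfies:
\begin{enumerate}
\item $\|p^t-y^t\|_1\le8\sigma$ for all $t$.
\item $\E\max_b\sum_{t\le T}(\ip{p^t}{f^t}-f_b^t)=O_\sigma(\sqrt T)$.
\item $\E\sum_{t\le T}\|y^{t+1}-y^t\|_1=O_\sigma(\log T)$.
\end{enumerate}
\end{lemma}

The proof is deferred to the appendix.

\subsection{Algorithm: Coalition Learner}

The second component searches for blocking coalitions. Each player bets on joint deviations, and raises her stake in those that pay. She saves her excess winnings and spends them on long \emph{sprees} of a single action. The designer has to prevent sprees in order to sustain $x$.

Let $\mathcal N$ be a finite set of pairs $(J,\nu)$ that contains, for every $J$, a $\sigma$-net of the distributions $\nu$ in the $1$-norm. Then
\begin{equation}\label{eq:net}
\beta(\ell)\le\sigma+\max_{(J,\nu)\in\mathcal N}\psi_{J,\nu}(\ell)\qquad\text{for all }\ell\in\operatorname{conv}\G.
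\end{equation}
Put $H=\sigma^{-2}$. A \emph{venture} is a triple $(J,\nu,r)$ with $(J,\nu)\in\mathcal N$ and $r\in\{0,\ldots,H-1\}$. Its members are the players in $J$. Let $V$ be the number of ventures, and put $\eta=\sigma^3$ and $\gamma=\sigma^2/V$.

Epoch $e$ consists of the rounds $2^e\le t<2^{e+1}$. For $r=0,\ldots,H$, cut it into consecutive \emph{level-$r$ blocks} of length
\[
n_r=2^{\lceil2e/3\rceil+r\lceil\sqrt e\rceil}.
\]
The blocks are nested, and $n_H=o(2^e)$. Ventures are active only from an epoch $e_0$ on, chosen so that $n_H\le2^e$ and $2^{-e/2}\le\sigma$ for all $e\ge e_0$.

The players' programs contain a common \emph{seed} $(\kappa_t,\tau_t,s_t)_{t\ge1}$. A \emph{random seed} has independent entries, drawn as follows. The venture $\kappa_t$ is uniform, the joint action $s_t$ is drawn from the distribution $\nu$ of $\kappa_t$, and $\tau_t$ is uniform on $[0,1]$ and independent of both. At the end of the proof we fix the seed, so the final learners share no randomness.

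\begin{algo}[Coalition Learner for player $i$]\label{alg:coal}
The player runs a copy of Algorithm~\ref{alg:anchor}, with strategy $p_i^t$ and anchor $y_i^t$. She fixes an action $b_i$ with $x_i(b_i)\le1/2$ and starts with zero savings. For each venture of which she is a member she keeps a stake $\theta_i$, which is set to $2^{-e/2}$ at the start of epoch $e$. In round $t$:
\begin{enumerate}
\item If she is not on a spree and has savings of at least $\lceil\gamma t\rceil$, she withdraws that amount and starts a spree of $\lceil\gamma t\rceil$ rounds, beginning with this one.
\item On a spree she plays $b_i$ and passes the zero loss vector to Algorithm~\ref{alg:anchor}.
\item If she is not on a spree, let $\kappa_t=(J,\nu,r)$. She \emph{joins} $\kappa_t$ if $i\in J$, $\tau_t\le\theta_i$ and her quota allows it. The quota requires that at most $2n_r\theta_i/V$ rounds $t'\le t$ of the current level-$r$ block have $\kappa_{t'}=\kappa_t$ and $\tau_{t'}\le\theta_i$.

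She then probes with private probability $\sigma$: she plays from $p_i^t$ and passes her loss to Algorithm~\ref{alg:anchor}. If she does not probe, she plays $s_{t,i}$ if she joined, and from $p_i^t$ otherwise.
\item Her score is $\hat g_i^t=\ell_i^t(a^t)\,(\ind{\text{she probed}}/\sigma-1)$ if she joined, and $\hat g_i^t=0$ otherwise.
\item For each of her ventures $\kappa=(J,\nu,r)$ whose level-$r$ block $I$ ends in this round, she computes
\[
\Gamma_i=\frac{V}{n_r\theta_i}\sum_{t'\in I:\ \kappa_{t'}=\kappa}\hat g_i^{t'},\qquad \tilde\theta_i=\theta_i(1+\eta\Gamma_i).
\]
Her new stake is $\tilde\theta_i$ clipped to $[2^{-e/2},\sigma]$. She deposits $\frac{n_r}{\eta V}(\tilde\theta_i-\sigma)_+$ in her savings.
\end{enumerate}
\end{algo}

Since $|\hat g_i^t|\le1/\sigma$, the quota ensures that $|\Gamma_i|\le2/\sigma$. In any round outside her sprees, averaging over player $i$'s private randomness in that round gives
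\begin{equation}\label{eq:score}
\E[\hat g_i^t]=\ell_i^t(p_i^t,a_{-i}^t)-\E[\ell_i^t(a^t)].
\end{equation}

Let $S_i^T$ be her total deposits and $X_i^T$ her number of spree rounds up to time $T$. Let $\F_t$ be generated by $\ell^t$ and everything before round $t$, including the earlier entries of the seed. For a random seed, entry $t$ is independent of $\F_t$. Define the $\F_t$-measurable quantity
\[
d_t=\sum_{i=1}^M\big(\|y_i^t-x_i\|_1+\ind{i\text{ is on a spree in round }t}\big).
\]

\begin{lemma}\label{lem:coal}
Algorithm~\ref{alg:coal} satisfies:
\begin{enumerate}
\item For every fixed seed, $\E[R_i^T]=O_\sigma(\sqrt T)$ against every adaptive sequence of losses.
\item $S_i^T\le X_i^T+\gamma T+o(T)$, uniformly over all histories.
\item Suppose that all players use it with a random seed, and condition on $\F_t$. In the $1$-norm, the law of $a^t$ is within $K\sigma+2d_t$ of $x$. If $i$ is not on a spree, the law of $a_i^t$ is within $10\sigma$ of $y_i^t$.
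\end{enumerate}
\end{lemma}

This proof is also in the appendix.

\subsection{The Lower Bound}

For a block $I$, let $\bar\ell_I$ be the average of $\ell^t$ over $t\in I$. Let $\mathcal T$ be the union of the level-$H$ blocks contained in $[1,T]$, so that $|\mathcal T|=T-o(T)$. Let $\mathcal I_r$ be the set of level-$r$ blocks in $\mathcal T$. The next lemma is the heart of the argument: if play stays near $x$, the local averages of the designer's games are nearly unblocked.

\begin{lemma}\label{lem:key}
Suppose that all players use Algorithm~\ref{alg:coal} with a random seed. Then, uniformly over designers,
\[
\frac1H\sum_{r=1}^H\E\sum_{I\in\mathcal I_r}|I|\,\beta(\bar\ell_I)\ \le\ K\sigma T+2\sum_{t\le T}\E[d_t]+\frac V\sigma\sum_i\E[X_i^T]+o(T).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the scores in one block.}
Fix a venture $\kappa=(J,\nu,r)$ and a level-$r$ block $I$ in epoch $e$. Write $n=n_r$ and $\psi=\psi_{J,\nu}$. Let $\theta_i$ be the members' stakes during $I$, and let $\theta_*=\min_{i\in J}\theta_i$.

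Let $\chi_t$ indicate that, at the start of round $t$, some member's quota for $\kappa$ has no room for another round. Given the history before $I$, the number of rounds of $I$ with $\kappa_t=\kappa$ and $\tau_t\le\theta_j$ is binomial with mean $n\theta_j/V\ge2^{e/6}/V$. The quota is twice this mean. By Chebyshev's inequality, $\E[\chi_t]\to0$ uniformly as $e\to\infty$.

For $i\in J$, put $Y_t=(V/\theta_i)\,\hat g_i^t\,\ind{\kappa_t=\kappa}$, so that $\Gamma_i=\frac1n\sum_{t\in I}Y_t$. The event $\{\kappa_t=\kappa,\ \tau_t\le\theta_i\}$ has probability $\theta_i/V$ given $\F_t$. So $\E[Y_t\mid\F_t]$ is the conditional mean of $\hat g_i^t$ on this event. By \eqref{eq:score}, the mean of $\hat g_i^t$ lies in $[-1,1]$ for every value of the seed entry.

On this event, $\tau_t\le\theta_*$ has conditional probability $\theta_*/\theta_i$. If it occurs, $\chi_t=0$ and nobody is on a spree, then all members join. The law of $a^t$ is then within $2M\sigma$ of $\nu\otimes p_{-J}^t$ in the $1$-norm. By \eqref{eq:score}, the mean of $\hat g_i^t$ is then within $2M\sigma+\sum_j\|p_j^t-x_j\|_1$ of $g_i(\ell^t,\nu\otimes x_{-J})$. With Lemma~\ref{lem:anchor}(1), this gives
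\[
\E[Y_t\mid\F_t]\ge g_i(\ell^t,\nu\otimes x_{-J})-2(1-\theta_*/\theta_i)-K\sigma-2d_t-2\chi_t.
\]
The inequality is trivial if $\chi_t=1$ or someone is on a spree.

Next, $\E[Y_t^2\mid\F_t]\le V/(\sigma^2\theta_i)$. So the martingale average $\frac1n\sum_{t\in I}(Y_t-\E[Y_t\mid\F_t])$ has second moment at most $V\sigma^{-2}2^{-e/6}$. The gain is linear in the game. Writing $\bar d_I$ for the average of $d_t$ over $I$, we obtain
\begin{equation}\label{eq:gamma}
\Gamma_i\ge\psi(\bar\ell_I)-2(1-\theta_*/\theta_i)-K\sigma-2\bar d_I-\xi_{\kappa,I}\qquad\text{for all }i\in J,
\end{equation}
where $\xi_{\kappa,I}\ge0$ and $\E[\xi_{\kappa,I}]\to0$ uniformly as $e\to\infty$.

\emph{Step 2: the smallest stake.}
Let $i$ minimize $\tilde\theta_i$ over $J$. Since $|\eta\Gamma_j|\le2\sigma^2$ for all $j\in J$,
\[
\theta_i(1-2\sigma^2)\le\tilde\theta_i\le\theta_*(1+2\sigma^2),
\]
and so $1-\theta_*/\theta_i\le4\sigma^2$. The bound $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ gives
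\[
\log(\tilde\theta_i/\theta_*)\ge\log(1+\eta\Gamma_i)\ge\eta(\Gamma_i-4\sigma).
\]
Let $\theta_*'$ be the smallest stake after the update, and let $S_{\kappa,I}$ be the total that the members deposit in this update. Since $\theta_*'\ge\min\{\tilde\theta_i,\sigma\}$,
\[
\log\theta_*'\ge\log\tilde\theta_i-\frac{(\tilde\theta_i-\sigma)_+}{\sigma}\ge\log\tilde\theta_i-\frac{\eta V}{n\sigma}S_{\kappa,I}.
\]
Combining these bounds with \eqref{eq:gamma} gives
\begin{equation}\label{eq:block}
n\,\psi(\bar\ell_I)\le\frac n\eta\log\frac{\theta_*'}{\theta_*}+\frac V\sigma S_{\kappa,I}+n\,(K\sigma+2\bar d_I+\xi_{\kappa,I}).
\end{equation}

\emph{Step 3: the next level.}
Sum \eqref{eq:block} over the level-$r$ blocks $I$ inside a level-$(r+1)$ block $I'$. The logarithms telescope to at most $\log2^{e/2}\le e$. They contribute at most $n_re/\eta=o(|I'|)$, because $|I'|/n_r\ge2^{\sqrt e}$. Also $\psi(\bar\ell_{I'})\le\psi(\bar\ell_I)+2\|\bar\ell_I-\bar\ell_{I'}\|_2$.

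The resulting inequality holds on every history and for every venture of level $r$. We may therefore apply it to the venture that maximizes $\psi(\bar\ell_{I'})$. By \eqref{eq:net},
\begin{equation}\label{eq:parent}
\begin{split}
|I'|\,\beta(\bar\ell_{I'})\le{}&K\sigma|I'|+2\sum_{t\in I'}d_t+o(|I'|)\\
&+\sum_{I\subset I'}\Big(2|I|\,\|\bar\ell_I-\bar\ell_{I'}\|_2+\sum_\kappa\Big[\frac V\sigma S_{\kappa,I}+|I|\,\xi_{\kappa,I}\Big]\Big),
\end{split}
\end{equation}
where $\kappa$ ranges over all ventures of level $r$.

\emph{Step 4: the designer cannot oscillate at every level.}
Averaging over level-$r$ blocks is an orthogonal projection of the sequence $(\ell^t)_{t\in\mathcal T}$, and the ranges of these projections are nested. Writing $I'$ for the parent of $I$, Pythagoras' theorem gives
\[
\sum_{r=0}^{H-1}\sum_{I\in\mathcal I_r}|I|\,\|\bar\ell_I-\bar\ell_{I'}\|_2^2\le\sum_{t\in\mathcal T}\|\ell^t\|_2^2\le M|\A|T.
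\]
By the Cauchy--Schwarz inequality,
\[
\frac1H\sum_{r=0}^{H-1}\sum_{I\in\mathcal I_r}|I|\,\|\bar\ell_I-\bar\ell_{I'}\|_2\le T\sqrt{M|\A|/H}\le K\sigma T.
\]
Now sum \eqref{eq:parent} over $I'\in\mathcal I_{r+1}$, average over $r$, and take expectations. The $\xi$ terms contribute $o(T)$. The deposits add up to at most $\sum_iS_i^T$. Lemma~\ref{lem:coal}(2) and $V\gamma/\sigma=\sigma$ complete the proof.
\end{proof}

\begin{lemma}\label{lem:near}
Suppose that the designer sustains $x$ and all players use Algorithm~\ref{alg:coal} with a random seed. Then $\E[X_i^T]=o(T)$ for all $i$, and $\sum_{t\le T}\E[d_t]\le K\sigma T$ for infinitely many $T$.
\end{lemma}

\begin{proof}
Every fixed seed gives $\alpha$-learners, by Lemma~\ref{lem:coal}(1). By dominated convergence, $\E\|N_i^T-Tx_i\|_1=o(T)$ for a random seed as well. Let $N_i(W)$ be the vector of action counts in an interval $W$. Uniformly over deterministic intervals $W\subseteq[1,2T]$,
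\begin{equation}\label{eq:window}
\E\big\|N_i(W)-|W|x_i\big\|_1=o(T).
\end{equation}

Fix $\zeta\in(0,1)$, and cut $[1,2T]$ into windows of length $\lfloor\gamma\zeta T/2\rfloor$ and a remainder. A spree that starts in $[\zeta T,T]$ covers a whole window $W$, and then $\|N_i(W)-|W|x_i\|_1\ge|W|$. The number of windows is bounded. So by \eqref{eq:window} and Markov's inequality, such a spree occurs with probability $o(1)$. Earlier sprees end by time $2\zeta T$. As $\zeta$ is arbitrary, $\E[X_i^T]=o(T)$.

By Lemma~\ref{lem:anchor}(3), there are a number $Q$ and infinitely many powers $T$ of $1/\sigma$ such that
\[
\sum_i\E\sum_{\sigma T<t\le T}\|y_i^{t+1}-y_i^t\|_1\le Q.
\]
For such $T$, cut $(\sigma T,T]$ into a fixed number $n\ge Q/\sigma$ of windows of length at most $T/n+1$. Let $\bar y_i(W)$ be the average anchor in the window $W$. Then
\[
\sum_i\E\sum_W\sum_{t\in W}\|y_i^t-\bar y_i(W)\|_1\le Q(T/n+1)\le\sigma T+Q.
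\]
The vector $N_i(W)$ differs from the sum of the conditional laws of the actions $a_i^t$ by a martingale of expected norm $O(\sqrt T)$. So Lemma~\ref{lem:coal}(3) and \eqref{eq:window} give
\[
\E\sum_W|W|\,\|\bar y_i(W)-x_i\|_1\le10\sigma T+2\E[X_i^T]+o(T).
\]
The first $\sigma T$ rounds contribute at most $3M\sigma T$ to $\sum_td_t$. Adding these bounds proves the lemma.
\end{proof}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:design}, for every designer that sustains $x$ and every $\delta>0$, there are bandit learners with regret $O(\sqrt T)$ against which
\[
\limsup_{T\to\infty}\E[C^T]/T\ge P(x)-2\delta.
\]
If $x$ is pure, the same holds for a designer that is told the horizon $T$, provided that against every profile of $\alpha$-learners the expected number of rounds with $a^t\ne x$ is $o(T)$.
\end{theorem}

\begin{proof}
On the compact set $\{(\ell,s)\in\mathcal K:s\le P(x)-\delta\}$, the continuous function $\beta$ is positive. Hence there is a number $K_\delta$, independent of $\sigma$, such that
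\begin{equation}\label{eq:penalty}
s\ge P(x)-\delta-K_\delta\,\beta(\ell)\qquad\text{for all }(\ell,s)\in\mathcal K.
\end{equation}
Let the players use Algorithm~\ref{alg:coal} with a random seed. For every block $I$, the pair $\big(\bar\ell_I,\frac1{|I|}\sum_{t\in I}C(\ell^t,x)\big)$ lies in $\mathcal K$. By Lemma~\ref{lem:coal}(3),
\[
\E[C(\ell^t,a^t)]\ge\E[C(\ell^t,x)]-K\sigma-2\E[d_t].
\]
Apply \eqref{eq:penalty} to the blocks in $\mathcal I_r$, average over $r=1,\ldots,H$, and use Lemma~\ref{lem:key}. Uniformly over designers, we get
\begin{equation}\label{eq:final}
\E[C^T]\ge(P(x)-\delta)T-(1+K_\delta)\Big(K\sigma T+2\sum_{t\le T}\E[d_t]+\frac V\sigma\sum_i\E[X_i^T]\Big)-o(T).
\end{equation}
By Lemma~\ref{lem:near}, $\limsup_T\E[C^T]/T\ge P(x)-\delta-(1+K_\delta)K\sigma$. This exceeds $P(x)-2\delta$ when $\sigma$ is small. By the reverse Fatou lemma, some fixed seed satisfies the claimed bound. With that seed written into their programs, the players are independent bandit learners, and their regret is $O(\sqrt T)$ by Lemma~\ref{lem:coal}(1).

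Now let $x$ be pure, and let $F^T$ be the number of rounds with $a^t\ne x$. A spree never uses the target action, so $X_i^T\le F^T$. Lemma~\ref{lem:coal}(3) then gives $\sum_{t\le T}\E[d_t]\le K\sigma T+K\E[F^T]$. These two bounds replace Lemma~\ref{lem:near}. Since \eqref{eq:final} is uniform over designers, the designer may depend on $T$.
\end{proof}

\section{Examples}\label{sec:examples}

We return to the original units. Unless stated otherwise, $\G$ is the set of all games with values in $[L,U]$, where $L<U$, and $\ell^o\in\G$.

\subsection{Realized Cost and Harmonic Games}

Let $\mathcal S=\prod_i\operatorname{supp}x_i$. Following \cite{cmop,abdou,legacci}, a game on $\mathcal S$ is \emph{harmonic with center $x$} if, for some weights $\lambda_i>0$,
\begin{equation}\label{eq:harm}
\sum_i\lambda_i\big(\ell_i(a)-\ell_i(x_i,a_{-i})\big)=0\qquad\text{for all }a\in\mathcal S.
\end{equation}
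Let $\mathcal H(x)$ be the closure of the set of these games.

\begin{corollary}\label{cor:harm}
Under the realized cost, the price of $x$ is
\[
\min\Big\{\sum_{a\in\mathcal S}x(a)\,\|\ell(a)-\ell^o(a)\|_p\ :\ \ell\in\mathcal H(x)\text{ with values in }[L,U]\Big\}.
\]
In particular, $x$ can be sustained at expected cost $o(T)$ if and only if the restriction of $\ell^o$ to $\mathcal S$ lies in $\mathcal H(x)$.
\end{corollary}

\begin{proof}
The menu and the cost are convex, so lotteries are unnecessary. The cost $C(\ell,x)$ depends only on the restriction of $\ell$ to $\mathcal S$, and the restriction of an unblocked game is unblocked. Conversely, extend an unblocked game on $\mathcal S$ to $\A$ by treating each action of player $j$ outside her support as an independent draw from $x_j$. Every deviation in the extension has the same gains as some deviation within $\mathcal S$, so the extension is unblocked.

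Finally, the left side of \eqref{eq:harm} has mean zero under $x$. If it is nonnegative on $\mathcal S$, it vanishes there. By Lemma~\ref{lem:dual}, whose proof allows singleton action sets, the unblocked games on $\mathcal S$ are exactly those in $\mathcal H(x)$.
\end{proof}

\begin{corollary}\label{cor:generic}
Under the realized cost, for Lebesgue-almost every $\ell^o$, the targets that can be sustained at expected cost $o(T)$ are exactly the pure profiles and the mixed equilibria of $2\times2$ subgames that have no pure equilibrium. Here a $2\times2$ subgame restricts two players to two actions each and fixes the actions of all others.
\end{corollary}

\begin{proof}
Pure targets satisfy \eqref{eq:harm}. Fix a support in which $n\ge1$ players mix, over $s_1,\ldots,s_n\ge2$ actions. If $n=1$, price zero requires the mixing player to be indifferent, which happens only on a null set of games.

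Let $n\ge2$. By \eqref{eq:tel}, the left side of \eqref{eq:harm} maps games onto the functions on $\mathcal S$ with mean zero under $x$. So for fixed $(x,\lambda)$, condition \eqref{eq:harm} has codimension $\prod_is_i-1$. The target and the weights of the mixing players, taken up to scale, have $\sum_is_i-1$ parameters. The games that are harmonic for some center with this support thus form a semialgebraic set of codimension at least $\prod_is_i-\sum_is_i$, and so does its closure. This number is positive unless $n=s_1=s_2=2$.

In the remaining case, $x$ must be an equilibrium of the subgame. Then $(\Id-\Pi_i)\ell_i^o=c_i\,\varphi_1(a_1)\varphi_2(a_2)$ for the two mixing players $i=1,2$, where $\varphi_j$ is a fixed nonzero function with mean zero under $x_j$. The subgame lies in $\mathcal H(x)$ exactly when $c_1c_2\le0$. It has no pure equilibrium exactly when $c_1c_2<0$. The case $c_1c_2=0$ occurs only on a null set of games.
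\end{proof}

Uniform play in rock-paper-scissors satisfies \eqref{eq:harm} with equal weights, so its price is zero. Now take the two-action coordination game $\ell_i^o(a)=\ind{a_1\ne a_2}$, with uniform $x$ and $p=1$. Uniform play on the diagonal gives both players gain $1/2$, and removing either gain costs at least $1/2$. Setting player~1's loss to $1/2$ everywhere gives an unblocked game at that cost. So the price is $1/2$, although $x$ is already a Nash equilibrium.

\subsection{Nonnegative Payments}

Let $\G=\{\ell:\ell^o-B\le\ell\le\ell^o\}$, where $B$ exceeds the range of $\ell^o$, and let $C$ be the total realized payment. Assumption~\ref{as:design} holds. If $x$ has full support, the only lottery of cost zero is $\ell^o$ itself. Hence a fully mixed target can be sustained with sublinear payments and no advice if and only if $\ell^o\in\mathcal H(x)$. For designers without a horizon who observe realized actions, this extends the impossibility example of \cite[Theorem~6.1]{steer} to a characterization.

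\subsection{Volunteer's Dilemma with Proposed Cost}

There are $M\ge2$ players, and $[L,U]=[-1,10]$. A volunteer has loss $0$. A player who abstains has loss $-1$ if someone volunteers, and loss $10$ otherwise. The target is that everyone volunteers, and the designer pays the proposed cost with $p=1$.

If exactly the players in a nonempty proper coalition $J$ abstain, each of them gains $1$. An unblocked game must remove this gain for some $i\in J$. This costs at least $1$, on the two entries of $\ell_i$ at which $J$ and $J\setminus\{i\}$ abstain. These pairs of entries are disjoint for different $J$, so $P(x)\ge2^M-2$.

Conversely, for each such $J$, raise the loss of its lowest-numbered member from $-1$ to $0$ at the profile where exactly $J$ abstains. The lowest-numbered member of a deviating coalition then never gains, so the game is unblocked. The price is therefore exactly $2^M-2$, with or without a known horizon. Making the target dominant would cost at least $M(2^{M-1}-1)$.

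\section{Conclusion and Future Work}

Under Assumption~\ref{as:design}, the long-run cost of redesign against arbitrary no-regret bandit learners is the value of the one-shot problem \eqref{eq:P}. Three limits of the result suggest further work. For mixed targets, the lower bound uses the absence of a known horizon. The learners that enforce it are built for the purpose, and a particular algorithm such as EXP3.P may be cheaper to steer. Finally, we have not shown that the error term $T^{1-\epsilon}$ in Theorem~\ref{thm:upper} is optimal.

\appendix
\section{Additional Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
$(1)\Rightarrow(2)$. Suppose that $J_1,\ldots,J_{k-1}$ have been chosen, and let $J\ne\emptyset$ be the set of remaining players. Since $\max_\nu\psi_{J,\nu}(\ell)\le0$, the minimax theorem gives $\lambda\in\Delta(J)$ such that
\[
\sum_{i\in J}\lambda_i\,g_i(\ell,\nu\otimes x_{-J})\le0\qquad\text{for all }\nu.
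\]
Let $J_k$ be the support of $\lambda$, and put $G=\sum_{i\in J_k}\lambda_i(\Id-\Pi_i)\ell_i$. Taking point masses for $\nu$ shows that $(\prod_{j\notin J}\Pi_j)G\ge0$. Thus $G\ge(\Id-\prod_{j\notin J}\Pi_j)G$, and \eqref{eq:tel} puts the right side in the form required by \eqref{eq:tier}.

$(2)\Rightarrow(3)$. For $\delta>0$ and $j\in J_l$, put $\ell_j'=\ell_j-\lambda_j^{-1}\sum_{k>l}\delta^{k-l}h_{k,j}$. Multiply \eqref{eq:tier} by $\delta^k$ and sum over $k$. This gives
\[
\sum_l\sum_{j\in J_l}\delta^l\lambda_j(\Id-\Pi_j)\ell_j'\ge0,
\]
and $\ell'\to\ell$ as $\delta\to0$.

$(3)\Rightarrow(1)$. Under $\nu\otimes x_{-J}$, every player outside $J$ has gain zero. So the Minty inequality gives $\sum_{i\in J}\lambda_ig_i(\ell',\nu\otimes x_{-J})\le0$. Hence $\beta(\ell')=0$, and $\beta(\ell)=0$ by continuity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
At the start of round $t$ we have $D_b\ge h_t$ and $|u_b|<\sigma$. In particular $B_b\ge h_t/2\ge\sigma^{-2}$. For positive vectors $w$ and $w'$,
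\begin{equation}\label{eq:norm}
\Big\|\frac{w}{\|w\|_1}-\frac{w'}{\|w'\|_1}\Big\|_1\le\frac{2\|w-w'\|_1}{\|w\|_1},
\end{equation}
which proves property~1. Since $\ip{p^t}{\hat f^t}\le1/\sigma$, step~1 lowers $u_b$ by at most $\sigma$. So $u_b>-2\sigma$ at all times.

Consider the positive potential
\[
\Phi=\sum_b\frac{1-u_b+2u_b^2}{B_b}.
\]
Its value $\Phi_t$ at the start of round $t$ satisfies
\begin{equation}\label{eq:phi}
\frac12\sum_b\frac1{B_b}\le\Phi_t\le2\sum_b\frac1{B_b}\le\frac{4k}{h_t}.
\end{equation}
We follow it through the three steps. Write $\E_t$ for the expectation given the past and $f^t$.

\emph{Step 1.} Let $\Delta_b=\hat f_b^t-\ip{p^t}{\hat f^t}$. The potential changes by exactly
\[
-\sum_b\frac{(1-4u_b)\Delta_b}{B_b^2}+Q_t,\qquad\text{where }Q_t=2\sum_b\frac{\Delta_b^2}{B_b^3}.
\]
The first sum is a multiple of $\sum_bp_b^t\Delta_b=0$. We have
\[
\E_t[\Delta_b^2]\le\E_t[(\hat f_b^t)^2]+\E_t[\ip{p^t}{\hat f^t}^2]\le\frac{2}{\sigma p_b^t},\qquad \frac1{p_b^t}\le2B_b^2\sum_cB_c^{-2}\le\frac{8kB_b^2}{t}.
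\]
With \eqref{eq:phi}, this gives
\begin{equation}\label{eq:Q}
\E_t[Q_t]\le\frac{64k}{\sigma t}\,\Phi_t.
\end{equation}

\emph{Step 2.} Let $r_b^t\ge0$ be the amount by which $D_b$ is raised. If $r_b^t>0$, the new balance $h_{t+1}$ exceeds the balance at the start of the round by at most $1$. So $|u_b|<2\sigma$ throughout the raise, and $B_b\le2h_{t+1}$. On this range $1-4u_b\ge1/2$. Hence the raise lowers $\Phi$ by at least $r_b^t/(8h_{t+1}^2)$.

\emph{Step 3.} Let $\mathcal R$ be the set of actions whose marks are reset. Write $B_b$ for the old marks and $B_{\min}$ for their minimum. Resetting $b$ lowers $\Phi$ by
\[
\frac{u_b^2}{B_b}\Big(2-\frac1{1+u_b}\Big)\ge\frac{\sigma^2}{2B_b}.
\]
Every new mark is at least $1-2\sigma$ times the old one, so $\Phi_{t+1}\le4k/B_{\min}$. Also $y_b^t\le B_{\min}/B_b$. The total decrease is therefore at least $\frac{\sigma^2}{8k}\,y^t(\mathcal R)\,\Phi_{t+1}$, and $\log\Phi$ falls by at least $\frac{\sigma^2}{16k}\,y^t(\mathcal R)$. A reset changes the weight $B_b^{-2}$ by at most $B_b^{-2}$. So \eqref{eq:norm} gives $\|y^{t+1}-y^t\|_1\le2y^t(\mathcal R)$.

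\emph{Property 3.} The three steps together give
\[
\log\Phi_{t+1}-\log\Phi_t\le\frac{Q_t}{\Phi_t}-\frac{\sigma^2}{32k}\,\|y^{t+1}-y^t\|_1.
\]
Since $\hat f_b^t\le\sqrt t$, every balance after $T$ rounds is at most $h_{T+1}+T^{3/2}$. So \eqref{eq:phi} gives $\log(\Phi_1/\Phi_{T+1})\le O_\sigma(\log T)$. Sum over $t$, take expectations and use \eqref{eq:Q}.

\emph{Property 2.} For every $n\ge1$, the three steps give
\[
\frac1{8h_{2n}^2}\sum_{n\le t<2n}\sum_br_b^t\le\Phi_n+\sum_{n\le t<2n}Q_t.
\]
By \eqref{eq:phi} and \eqref{eq:Q}, the right side has expectation $O_\sigma(n^{-1/2})$. Summing over powers of two gives $\E\sum_{t\le T}\sum_br_b^t=O_\sigma(\sqrt T)$. The final balances are positive, so for every $b$,
\[
\sum_{t\le T}\big(\ip{p^t}{\hat f^t}-\hat f_b^t\big)\le h_1+\sum_{t\le T}r_b^t.
\]
It remains to replace $\hat f$ by $f$, as in \cite{neu}. First, $\E_t\ip{p^t}{f^t-\hat f^t}\le k/(\sigma\sqrt t)$. Second, put $\zeta=T^{-1/2}$ and $\pi=\sigma p_b^t$. For $t\le T$ we have $\zeta\hat f_b^t\le1$, so
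\[
\E_t\exp(\zeta\hat f_b^t)\le1+\zeta f_b^t\Big(\frac{\pi}{\pi+t^{-1/2}}+\frac{\zeta\pi}{(\pi+t^{-1/2})^2}\Big)\le\exp(\zeta f_b^t).
\]
Thus $\E\exp\big(\zeta\sum_{t\le T}(\hat f_b^t-f_b^t)\big)\le1$ for each $b$. By Jensen's inequality, $\E\max_b\sum_{t\le T}(\hat f_b^t-f_b^t)\le\sqrt T\log k$. Adding the three bounds proves property~2.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coal}]
\emph{Property 1.} Apply Lemma~\ref{lem:anchor}(2) with $f^t=0$ during sprees and $f^t=\ell_i^t(\cdot,a_{-i}^t)$ otherwise. Each spree round adds at most $1$ to the regret. Sprees are paid for in advance, so $X_i^T\le S_i^T$. With \eqref{eq:score}, this gives
\[
\E[R_i^T]\le O_\sigma(\sqrt T)+\E\Big[S_i^T-\sum_{t\le T}\hat g_i^t\Big].
\]
We bound the bracket on every history. Fix a venture of level $r$ and an epoch $e$, and call $n_r\theta_i/(\eta V)$ the player's wealth in that venture. At the end of a block,
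\[
\text{new wealth}+\text{deposit}=\text{old wealth}+\text{scores of the block}+\text{top-up}.
\]
The top-up comes from clipping at $2^{-e/2}$. Since $\tilde\theta_i>0$, it is at most $n_r2^{-e/2}/(\eta V)$. This number is also the initial wealth. In an unfinished block, the quota shows that the scores add up to at least $-2n_r\theta_i/(\sigma V)$, which is at least minus the current wealth. The epoch has $2^e/n_r$ blocks, so deposits exceed scores by at most $2\cdot2^{e/2}/(\eta V)$. Summing over ventures and epochs gives $O_\sigma(\sqrt T)$.

\emph{Property 2.} Let $t\le T$ be the last round in which the player is not on a spree. It exists because she is not on a spree in round~1. At the start of round $t$ her savings are below $\lceil\gamma t\rceil$, and all her earlier sprees are over. So her deposits before round $t$ total at most $X_i^T+\gamma T+1$.

She joins no venture in rounds $t+1,\ldots,T$. Hence each venture makes at most one more nonzero deposit by time $T$, for the block that contains $t$. Since $\tilde\theta_i-\sigma\le2\eta$, this deposit is at most $2n_r/V$. These deposits total at most $2n_H=o(T)$.

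\emph{Property 3.} With probability $1-\sigma$ we have $\tau_t>\sigma$, and then nobody joins. In that case the players who are not on a spree play independently from their strategies $p_i^t$. Both claims follow from Lemma~\ref{lem:anchor}(1), since $d_t\ge1$ whenever someone is on a spree.
\end{proof}

\end{document}
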